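# Sparse Routing Helps by Exchanging Experts: Sharp Separation Exponents in Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The experts of a Gaussian mixture of experts become hard to recover as their separation $\Delta$ decreases. Nguyen, Le, Rinaldo and Ho bounded the resulting penalty by $\Delta^{-(2K-2)}$ within routing regions, where $K$ is the number of active experts. We show that the penalty need not grow with $K$. If at most $m$ experts are exchanged at a routing boundary and every expert is sometimes active and sometimes idle, all experts can be recovered in supremum norm, under one permutation, at rate $\Delta^{-(4m-1)}\sqrt{\log n/n}$. Generic Top-$K$ routers have $m=1$, which gives exponent three. For a single cluster of experts, $s$ of which are always active, the exponent becomes $\max\{4m-1,2s-2\}$. Minimax lower bounds attain this exponent for every $m$ and $s$ and all large $K$. The upper bounds hold for all analytic expert families. For linear experts and routers in general position, the sample complexity is also polynomial in the number of experts, even when only one expert is dropped at each input. The proofs rest on a conservation law: when both routers exchange few experts at a time, the normalized difference between the true and fitted mixing measures is almost unchanged across a routing boundary.

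## 1 Introduction

A mixture of experts (MoE) averages several regression models with input-dependent weights [2]. In its sparse form, a router keeps only $K$ of the $k$ experts at each input [3]. Sparsity was introduced to save computation, but it also changes what the data reveal about each expert.

**From regional to global recovery.** Nguyen, Le, Rinaldo and Ho [1] measured this effect through the minimum distance $\Delta$ between expert functions. They obtained a penalty $\Delta^{-(2k-2)}$ for dense models. For Top-$K$ models they obtained $\Delta^{-(2K-2)}$ on routing regions of sufficient probability, with a separate matching of labels in each region. They left open whether these exponents are optimal, whether whole experts can be recovered under one matching, and how overlap between active sets matters.

**Problem setup.** Let $X\sim P_X=\operatorname{Unif}(\mathcal X)$ with $\mathcal X=[-1,1]^d$, and let $\phi$ be the standard normal density. Other cube sizes and known variances reduce to these by scaling. Fix $k\ge2$ and $1\le K\le k$. A model $G$ consists of experts $h_j(x)=h(x,\eta_j)$, positive weights $w_j(x)=w(x,\beta_j)$, and a measurable *router* $S_G$ that assigns a $K$-element subset of $[k]$ to each input. Its conditional density is
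$$
p_G(y\mid x)=\frac{\sum_{j\in S_G(x)}w_j(x)\,\phi(y-h_j(x))}{\sum_{j\in S_G(x)}w_j(x)} .
$$
In a *Top-$K$ model*, as in [1], $w_j(x)=\exp(\beta_{1j}^\top x+\beta_{0j})$ and $S_G(x)$ indexes the $K$ largest scores $\beta_{1j}^\top x$, with a fixed rule for ties. The case $K=k$ is the dense model.

We observe $n$ independent pairs from a model $G_*$, whose ingredients carry a star. Put
$$
\Delta=\min_{j\ne l}\|h_j^*-h_l^*\|_{L^1(P_X)},\qquad D=\max_{j,l}\|h_j^*-h_l^*\|_\infty .
$$
Our loss compares experts on the whole domain, including inputs at which they are idle:
$$
\mathcal E(G,G_*)=\min_{\sigma\in\Sigma_k}\max_{j\in[k]}\|h_{\sigma(j)}-h_j^*\|_\infty .
$$

**Why exchanges matter.** At one input, the response is a mixture of $K$ Gaussians, and resolving it takes $2K-1$ moments. Adjacent routing regions, however, usually share $K-1$ experts. A weighted difference of their mixing measures then has only two atoms. The correct weighting involves unknown softmax denominators, and we show that four moments determine both the weighting and the atoms.

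> **Question:** *Which feature of the router determines the separation exponent?*

### 1.1 Related literature

**Parameter and expert estimation in MoE.** The closest work is [1]. Earlier parameter rates for Top-$K$ gating [4] concern a fixed truth and do not track separation. For prediction, Ghosh, Nguyen and Rinaldo [5] find that sparsity does not reduce worst-case sample complexity. Tran Huu et al. [6] show that pairwise ties dominate the discontinuities of affine Top-$K$ routers, a geometric fact that we also use.

**Separation in finite mixture models.** Separation-dependent rates for mixtures are developed in [7–10]. We borrow polynomial test functions and moment matching from this literature, especially [8]. Comparing a mixture at two covariate values is a familiar identification device in econometrics [11]. Lemma A.1 is a form of the classical remainder estimate for Gaussian quadrature [12]. Uniform inequalities for analytic families, such as Lemma B.1, go back to [13, 14]. The new ingredients are the conservation of the mixing defect across routing boundaries and the construction showing that $4m$ moments are necessary.

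### 1.2 Contributions and main findings

(i) **The number of exchanged experts controls recovery.** Theorem 3.3 bounds the global loss $\mathcal E$ with a separation exponent that depends on neither $K$ nor $k$. It allows nonlinear routers and needs no anti-concentration or restriction hypothesis. Without shared experts, it needs no cluster condition either.

(ii) **The exponents are optimal.** Theorem 4.3 gives matching minimax lower bounds within the Top-$K$ model of [1], with linear experts. It also shows that $2K-2$ is optimal for dense models and for routers that replace all active experts at once.

(iii) **Many experts can be recovered from polynomially many samples.** For linear experts and routers in general position, Theorem 5.1 makes every constant polynomial in $k$ and $d$, uniformly over $K<k$.

| Routing structure | Exponent | Attained when |
|---|---|---|
| Arbitrary router | $2K-2$ | $K=k$, or two complementary active sets |
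| Single exchanges, no shared expert | $3$ | $k=2K$, $K\ge15$ |
| $m$ exchanges, no shared expert | $4m-1$ | $k=2K$, $K\ge(2m+1)(4m+1)$ |
| $m$ exchanges, $s$ shared experts, one cluster | $\max\{4m-1,2s-2\}$ | $k=2K-s$, $K\ge s+(2m+1)(4m+1)$ |

*Table 1: Exponents $e$ in the rate $\Delta^{-e}\sqrt{\log n/n}$ for the loss $\mathcal E$. The lower bounds match up to $\sqrt{\log n}$.*

**Organization.** Section 2 states the assumptions and Section 3 the inverse bounds. Section 4 gives minimax rates, Section 5 lets the number of experts grow, and Section 6 discusses limitations. Appendix A contains the scalar argument. Appendices B–D prove the results of Sections 3–5.

## 2 Notation and Universal Assumptions

### 2.1 Notation

Write $[k]=\{1,\dots,k\}$, $\Sigma_k$ for its permutations, and $\nu(f)=\int f\,d\nu$. For a pair $(G,G_*)$, define
$$
\mathsf h(x)^2=\tfrac12\int\big(\sqrt{p_G(y\mid x)}-\sqrt{p_{G_*}(y\mid x)}\big)^2dy,\qquad \mathsf H^2=\int\mathsf h^2\,dP_X .
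$$
The joint routing regions are $\mathcal R_{S,T}=\{x:S_{G_*}(x)=S,\ S_G(x)=T\}$. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the architecture and on the constants in the hypotheses, and never on $\Delta$ or $n$.

### 2.2 Universal assumptions

**Assumption 2.1 (Analytic families).** The parameters $\beta$ and $\eta$ range over compact Euclidean sets $\Theta$ and $\Omega$. The maps $w>0$ and $h$ are real analytic on neighborhoods of $\mathcal X\times\Theta$ and $\mathcal X\times\Omega$.

We fix $M,B>0$ with $|h|\le M$ and $e^{-B}\le w\le e^B$. The assumption covers softmax and normalized sigmoid weights. It also covers polynomial experts and networks with tanh, GELU or SiLU activations. It is stronger than the analyticity in $x$ alone assumed in [1], and it replaces the anti-concentration and restriction conditions there.

**Assumption 2.2 (Exposure).** For some $0<\kappa\le1/(2k)$, every true expert has *load* $P_X\{j\in S_{G_*}(X)\}\ge\kappa$.

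An expert is *shared* if its load exceeds $1-\kappa$, and *routed* otherwise. Let $s$ be the number of shared experts. The terms follow DeepSeekMoE [15]. A balanced sparse router has all loads equal to $K/k$, so $s=0$.

## 3 Inverse Bounds for Sparse MoE

### 3.1 Exchanges across routing boundaries

A displacement $v$ crosses a routing boundary with probability of order $\|v\|_2$. We require large changes of the active set to be rarer than this.

**Definition 3.1 (Exchange condition).** Let $m\ge1$ be an integer and $L\ge0$. A router $S$ satisfies $\mathrm{Ex}(m,L)$ if, for all $v\in\mathbb R^d$,
$$
P_X\{x:\ x+v\in\mathcal X,\ |S(x)\setminus S(x+v)|>m\}\le L\|v\|_2^2 .
$$
A Top-$K$ router is *$\kappa$-transversal* if the vectors $\beta_{1i}-\beta_{1j}$, $i<j$, are nonzero and the sine of the angle between any two of them is at least $\kappa$.

**Proposition 3.2.** Suppose a Top-$K$ router replaces at most $m$ experts between any two adjacent cells of its arrangement of tie hyperplanes. Then it satisfies $\mathrm{Ex}(m,L)$ for some $L$. A $\kappa$-transversal router satisfies $\mathrm{Ex}(1,k^4d/\kappa)$.

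The proof is in Appendix B.1. For $d\ge2$, almost every choice of slopes is transversal for some $\kappa$. For $K=k-1$, every router satisfies $\mathrm{Ex}(1,0)$.

### 3.2 Recovery bounds under one global matching

For $\gamma>0$, define
$$
\Gamma(\gamma)=\begin{cases}\gamma^{-(4m-1)},&s=0,\\[2pt] \gamma^{-(2s-2)}+\gamma^{-(4m-1)}(D/\gamma)^{2s-1},&s\ge1.\end{cases}
$$

**Theorem 3.3 (Global inverse bounds).** Suppose Assumptions 2.1 and 2.2 hold and $\Delta>0$.

(i) For arbitrary true and fitted routers,
$$\min\{\mathcal E(G,G_*),\Delta\}\le C\Delta^{-(2K-2)}\,\mathsf H .$$

(ii) Suppose the true router satisfies $\mathrm{Ex}(m,L)$. If the fitted router also does, or if $\mathsf H\le c\Delta^{2K-1}$, then
$$\min\{\mathcal E(G,G_*),\Delta\}\le C\,\Gamma(\Delta)\,\mathsf H .$$

(iii) If both routers satisfy $\mathrm{Ex}(1,L)$, then every routed expert $j$ satisfies
$$\min\Big\{\min_i\|h_i-h_j^*\|_\infty,\ \Delta\Big\}\le C\Delta^{-3}\,\mathsf H .$$
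Here $G$ may have any fixed number $k'\ge k$ of experts.

The proof is in Appendix B.2. Truncation at $\Delta$ confines the bounds to the regime in which experts can be told apart.

Suppose that $s=0$, or that the experts form one cluster in the sense that $D\le C_0\Delta$. Then parts (i) and (ii) give the exponent
$$
e=\min\big\{2K-2,\ \max\{4m-1,\,2s-2\}\big\}. \tag{3.1}
$$
With shared experts and no cluster condition, the exponent is at most $4m+2s-2$, which is still free of $K$. Part (iii) shows that neither shared experts nor surplus fitted experts affect the cubic bound for routed experts.

## 4 From Inverse Bounds to Minimax Rates

### 4.1 Density estimation and expert recovery

A likelihood maximizer need not exist under hard routing, so we first record an estimator that always does.

**Proposition 4.1.** Under Assumption 2.1, every nonempty class $\mathcal G$ of Top-$K$ models admits a $\mathcal G$-valued estimator $\widehat G_n$ with the following property. For all $G_*\in\mathcal G$ and $n\ge3$, it has $\mathsf H^2\le C\log n/n$ with probability at least $1-1/n$.

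**Corollary 4.2 (Expert recovery).** Let $G_*$ be a Top-$K$ model satisfying Assumptions 2.1 and 2.2 and $\mathrm{Ex}(m,L)$, with $s=0$ or $D\le C_0\Delta$. Let $\widehat G_n$ be the estimator for the class of all Top-$K$ models satisfying $\mathrm{Ex}(m,L)$, and let $e$ be given by (3.1). If $n/\log n\ge C\Delta^{-2e-2}$, then with probability at least $1-1/n$,
$$
\mathcal E(\widehat G_n,G_*)\le C\Delta^{-e}\sqrt{\log n/n}.
$$
A measurable unrestricted maximum likelihood estimator, when it exists, obeys the same bound with probability at least $1-3/n$ once $n/\log n\ge C\Delta^{-(4K-2)}$.

The proofs are in Appendix C.1. Neither estimator uses $\Delta$, $\kappa$ or $s$.

### 4.2 Minimax lower bounds

By *linear experts* we mean the Top-$K$ model with
$$
h(x,\eta)=\eta^\top x,\qquad \|\eta\|_1\le M,\qquad \|\beta_1\|_1+|\beta_0|\le B .
$$
Given a Top-$K$ router $S$ and a number $\Delta>0$, consider all such models that have router $S$, separation at least $\Delta$, and $D\le C_0\Delta$. Let
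$$\mathfrak R_n(S,\Delta)=\inf_{\widehat G}\sup_{G_*}\mathbb E\,\mathcal E(\widehat G,G_*)$$
be the minimax risk over this class. The estimator may use its knowledge of $S$.

**Theorem 4.3 (Lower bounds).** Let $B$ and $C_0$ be sufficiently large in terms of $k$, and let $\Delta$ be sufficiently small.

(i) If $q\ge1$ experts are active at the same inputs under $S$, up to null sets, then
$$\mathfrak R_n(S,\Delta)\ge c\min\{\Delta,\ \Delta^{-(2q-2)}n^{-1/2}\}.$$

(ii) Let $d\ge2$, $m\ge1$, $s\ge0$, $K\ge s+(2m+1)(4m+1)$ and $k=2K-s$. There is a Top-$K$ router $S$ satisfying $\mathrm{Ex}(m,L)$ for some $L$, with $s$ loads equal to $1$ and all others equal to $1/2$, such that
$$\mathfrak R_n(S,\Delta)\ge c\min\{\Delta,\ \Delta^{-\max\{4m-1,\,2s-2\}}n^{-1/2}\}.$$

The proof is in Appendix C.2. Part (i) is classical moment matching. Part (ii) needs a new construction, because the moments must match in every routing region simultaneously.

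For these routers, both the rate and the sample-size requirement of $\widehat G_n$ in Corollary 4.2 are optimal up to logarithms. In particular, the worst-case exponent over balanced routers with single exchanges is exactly three when $k=2K\ge30$. The dense exponent is exactly $2k-2$.

## 5 Sample Complexity for Many Linear Experts

A bounded exponent could conceal a constant that is exponential in $K$. For linear experts it does not.

**Theorem 5.1 (Polynomial sample complexity).** Consider linear experts with $1\le K<k$. Suppose both routers are $\kappa$-transversal and all true loads lie in $[\kappa,1-\kappa]$. There is an absolute constant $C_1$ such that
$$
\min\{\mathcal E(G,G_*),\Delta\}\le C(M,B)\,(kd/\kappa)^{C_1}\Delta^{-3}\,\mathsf H .
$$
For $0<\epsilon<\Delta$, the estimator of Proposition 4.1 over $\kappa$-transversal models has $\mathcal E\le\epsilon$ with probability at least $1-1/n$ whenever
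$$
n/\log n\ge C(M,B)\,(kd/\kappa)^{2C_1+3}\,\Delta^{-6}\epsilon^{-2}.
$$

The proof is in Appendix D.1. The hypotheses can hold with $\kappa=1/(64k^3)$ for every $d\ge2$ and every $K<k$. Take
$$\beta_{1j}=\tfrac B2(\cos\psi_j,\sin\psi_j,0,\dots,0),\qquad \beta_{0j}=0,\qquad \psi_j=(j+2kj^2)/(4k^3).$$
The angles $(\psi_i+\psi_j)/2$ of the tie lines differ by at least $1/(8k^3)$. Each expert ranks first in one sector and last in the opposite sector.

For comparison, the pigeonhole method for low-dimensional Gaussian mixtures [16, 17] shows that no dense gate has this property.

**Proposition 5.2.** Fix $d$, $B$ and $M\ge1$, and let $K=k$ be large. Fix any known gate parameters. If $n\le c\exp(ck^{1/(d+2)})$ with $c=c(d,B)$, then every estimator has $\mathcal E\ge1/(4k)$ with probability at least $1/3$ for some linear experts with $\Delta\ge1/(4k)$.

The proof is in Appendix D.2. For the gate displayed above, dropping the lowest-scoring expert at each input therefore reduces the sample complexity from superpolynomial to polynomial in $k$.

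## 6 Discussion

For expert recovery, the size of the active set matters less than the way it changes. Experts that always appear together must be resolved as an ordinary mixture. An expert that enters and leaves alone can be resolved from four moments, however many others are active. This gives a statistical reason to balance loads and to keep the number of shared experts small.

Several limits remain. The lower bounds are worst-case statements: Theorem 4.3(ii) uses one routing pattern for each $(K,m,s)$, and both parts let the gate slopes shrink while the router stays fixed. Particular routers or gates may be easier. We do not determine the exact exponent for shared experts outside the one-cluster regime. We also do not know whether unrestricted maximum likelihood needs the larger sample size in Corollary 4.2. Finally, the estimators are not claimed to be computationally efficient.

## Appendix A. Separation Complexity of Overlapping Mixtures

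This appendix works at a fixed input. Denote the true values and weights by $t_j,w_j$, and the fitted ones by $\hat t_i,\hat w_i$. Values lie in $[-M,M]$ and weights in $[e^{-B},e^B]$. Assume $|t_j-t_l|\ge\gamma$ for $j\ne l$, where $0<\gamma\le1$.

For $K$-element sets $S,T$, define the *defect*
$$
\rho_{S,T}=\lambda_{S,T}\sum_{j\in S}w_j\delta_{t_j}-\sum_{i\in T}\hat w_i\delta_{\hat t_i},\qquad 
\lambda_{S,T}=\frac{\sum_{i\in T}\hat w_i}{\sum_{j\in S}w_j}.
$$
It is the difference of the two mixing measures, multiplied by the fitted denominator. Each true label in $S$ has mass at least $p_0=e^{-3B}$.

Call $(S,T)$ *$\xi$-accurate to order $R$* if $|\rho_{S,T}(t^l)|\le\xi$ for $0\le l\le R$. For smooth $\psi$, put $\|\psi\|_{(R)}=\max_{l\le R}\sup|\psi^{(l)}|$.

### A.1 Conservation of the defect

**Lemma A.1.** Let $\nu$ be a finitely supported signed measure on $[-M,M]$ with at most $r$ negative atoms, where $r\ge1$. If $|\nu(t^l)|\le\xi$ for $0\le l\le2r$, then $|\nu(\psi)|\le C(r,M)\,\xi\,\|\psi\|_{(2r)}$ for all smooth $\psi$.

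*Proof.* Choose distinct $z_1,\dots,z_r\in[-M,M]$ that include the negative atoms, and put $f=\prod_i(t-z_i)^2$. Let $P$ be the polynomial of degree at most $2r-1$ matching $\psi$ and $\psi'$ at these points. Its Newton coefficients are divided differences of $\psi$, so they are bounded by $\|\psi\|_{(2r)}$. Hence $|\nu(P)|\le C\xi\|\psi\|_{(2r)}$.

The Hermite remainder formula gives $|\psi-P|\le\|\psi\|_{(2r)}f$. Both sides vanish at the $z_i$, and $\nu$ is nonnegative elsewhere. Therefore
$$|\nu(\psi-P)|\le\|\psi\|_{(2r)}\,\nu(f)\le C\xi\|\psi\|_{(2r)}.\qquad\square$$

**Lemma A.2 (Conservation).** Let $(S,T)$ and $(S',T')$ be $\xi$-accurate to order $4m$, with $|S\setminus S'|\le m$ and $|T\setminus T'|\le m$. Then for all smooth $\psi$,
$$
|(\rho_{S,T}-\rho_{S',T'})(\psi)|\le C(m,M)\,\xi\,\|\psi\|_{(4m)} .
$$

*Proof.* By symmetry, assume $\lambda_{S,T}\ge\lambda_{S',T'}$. In the difference, the fitted labels in $T\cap T'$ cancel exactly. The true labels in $S\cap S'$ receive nonnegative mass. Negative mass can thus come only from $S'\setminus S$ and $T\setminus T'$, which give at most $2m$ atoms. Apply Lemma A.1 with $r=2m$. $\square$

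Fix rescaled smooth bumps $\chi_j,\chi_j^0$ with values in $[0,1]$ and $l$th derivatives of order $\gamma^{-l}$, such that:

- $\chi_j=1$ for $|t-t_j|\le\gamma/4$, and $\chi_j=0$ for $|t-t_j|\ge\gamma/2$;
- $\chi_j^0(t_j)=1$, and $\chi_j^0=0$ for $|t-t_j|\ge\gamma/4$.

**Lemma A.3 (Recovery of an exchanged expert).** Let $j\in S\setminus S'$. Suppose $\nu=\rho_{S,T}-\rho_{S',T'}$ satisfies $|\nu(\psi)|\le\xi\|\psi\|_{(4m)}$ for all smooth $\psi$, with $\xi\le c\gamma^{4m}$.

(a) Some $i\in T\setminus T'$ has $|\hat t_i-t_j|<\gamma/4$.

(b) If every other label in $T\triangle T'$ has its value at distance at least $\gamma/2$ from $t_j$, then $|\hat t_i-t_j|\le C\xi\gamma^{-(4m-1)}$.

(c) The condition in (b) holds whenever $|T\setminus T'|\le1$.

Here $c,C$ depend only on $m$ and $B$.

*Proof.* If (a) failed, then $p_0\le\nu(\chi_j^0)\le C\xi\gamma^{-4m}$, which is false for small $c$.

For (b), take $\psi=(t-\hat t_i)\chi_j$. Then $\nu(\psi)=\lambda_{S,T}w_j(t_j-\hat t_i)$ and $\|\psi\|_{(4m)}\le C\gamma^{-(4m-1)}$.

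For (c), apply (a) to $-\nu$ and some $j'\in S'\setminus S$. The only label of $T'\setminus T$ has its value within $\gamma/4$ of $t_{j'}$, hence farther than $\gamma/2$ from $t_j$. $\square$

### A.2 Inversion along a chain of active sets

The next lemma is a standard moment comparison; compare [8].

**Lemma A.4.** Let $\rho=\sum_{j=1}^qa_j\delta_{t_j}-\sum_{i=1}^qb_i\delta_{z_i}$, with $a_j\ge p_0$ and real $b_i$. Suppose
$$|\rho(P)|\le\xi<p_0(\gamma/2)^{2q-1}$$
for every monic $P$ of degree $2q-1$ with roots among the $t_j$ and $z_i$. Then, after relabelling the $z_i$,
$$|z_j-t_j|\le\xi p_0^{-1}(\gamma/2)^{-(2q-2)}<\gamma/2\qquad(1\le j\le q).$$

*Proof.* The polynomial $\prod_{l\ne j}(t-t_l)\prod_i(t-z_i)$ gives
$$p_0\gamma^{q-1}\prod_i|t_j-z_i|\le\xi .$$
So each interval $(t_j-\gamma/2,t_j+\gamma/2)$ contains some $z_i$. The $q$ intervals are disjoint, so each contains exactly one. The other $q-1$ factors in the product are at least $\gamma/2$. $\square$

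**Proposition A.5.** Suppose both models have $k$ labels and $\max|t_j-t_l|\le D$. Let $(S_a,T_a)$, $0\le a\le N$, be $\xi$-accurate to order $\max\{4m,2s-1\}$, with
$$|S_a\setminus S_{a+1}|\le m,\qquad |T_a\setminus T_{a+1}|\le m .$$
Suppose $S_0$ contains the $s$ shared labels, and each routed label $j$ lies in $S_{a_j}\setminus S_{b_j}$ for some indices $a_j,b_j$. If $\Gamma(\gamma)\xi\le c\gamma$, then every $t_j$ is within $C\Gamma(\gamma)\xi$ of a fitted value. The constants depend only on $k,m,N,M,B$.

*Proof.* **Step 1: Localization of routed experts.** Write $\rho_a=\rho_{S_a,T_a}$. Since $D\ge\gamma$, the hypothesis gives $\xi\le c\gamma^{4m}$. Summing Lemma A.2 along the chain yields
$$
|(\rho_a-\rho_b)(\psi)|\le C\xi\|\psi\|_{(4m)}\qquad\text{for all }a,b. \tag{A.1}
$$
By Lemma A.3(a), each routed $j$ has a label $i_j\in T_{a_j}\setminus T_{b_j}$ with $|\hat t_{i_j}-t_j|<\gamma/4$. These labels are distinct, so exactly $s$ fitted labels are left over.

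**Step 2: Shared experts.** Suppose $s\ge1$. Testing $\rho_a$ against $(t-t_1)^2$ shows that every label in $T_a$ has $(\hat t_i-t_1)^2\le C(D^2+\xi)\le CD^2$. Move any fitted label that occurs in no $T_a$ to the value $\max_jt_j+\gamma$. This changes no $\rho_a$, and all values now lie in an interval of length $CD$.

Define
$$
\tilde\rho=\rho_0+\sum_{j\text{ routed}}\chi_j\cdot(\rho_{b_j}-\rho_0).
$$
On $|t-t_j|\le\gamma/4$ this measure equals $\rho_{b_j}$, which involves neither the true label $j$ nor the fitted label $i_j$. Hence $\tilde\rho$ involves only the $s$ shared true labels, each with mass at least $p_0$, and the $s$ leftover fitted labels.

Let $P$ be monic of degree $2s-1$ with roots among their values. Leibniz's rule and $\gamma\le D$ give $\|\chi_jP\|_{(4m)}\le CD^{2s-1}\gamma^{-4m}$. By (A.1),
$$
|\tilde\rho(P)|\le C\xi\big(1+D^{2s-1}\gamma^{-4m}\big)=C\gamma^{2s-2}\,\Gamma(\gamma)\,\xi .
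$$
Lemma A.4 matches the leftover labels with the shared labels, with errors at most $C\Gamma(\gamma)\xi<\gamma/2$. In particular, no label was moved.

**Step 3: Accuracy for routed experts.** For any $s\ge0$, each fitted value is now within less than $\gamma/2$ of its own true value. Lemma A.3(b) therefore applies to $\rho_{a_j}-\rho_{b_j}$ and gives
$$|\hat t_{i_j}-t_j|\le C\xi\gamma^{-(4m-1)}\le C\Gamma(\gamma)\xi.\qquad\square$$

## Appendix B. Proofs for Results in Section 3

### B.1 Proof of Proposition 3.2

Conditioning on all coordinates but one gives, for $a\ne0$,
$$
P_X\{|a^\top X|\le t\}\le t/\|a\|_\infty. \tag{B.1}
$$
Let $u,u'$ be unit vectors whose angle has sine at least $\kappa$. By Cauchy–Binet, some $2\times2$ minor of $(u,u')$ has modulus at least $\kappa/d$. Conditioning on the other $d-2$ coordinates gives
$$
P_X\{|u^\top X|\le t,\ |u'^\top X|\le t\}\le dt^2/\kappa. \tag{B.2}
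$$

Outside a null set of $x$, replacing more than $m$ experts requires the segment $[x,x+v]$ to meet two distinct tie hyperplanes. Then $x$ is within $\|v\|_2$ of both. Sum (B.2) over the at most $k^4/8$ pairs of hyperplanes, with the smallest sine in place of $\kappa$. For a transversal router, crossing one hyperplane transposes just two scores, so $m=1$. $\square$

### B.2 Proof of Theorem 3.3

The first lemma continues moment estimates from a routing region to the whole cube.

**Lemma B.1.** Let $F(x,\theta)$ be real analytic near $\mathcal X\times\Xi$, where $\Xi$ is compact. For each $\tau>0$ there is $C_\tau$ such that
$$\sup_{\mathcal X}|F(\cdot,\theta)|\le C_\tau\sup_A|F(\cdot,\theta)|$$
for all $\theta\in\Xi$ and all measurable $A$ with $P_X(A)\ge\tau$.

*Proof.* By a finite covering, we may take $\Xi$ to be a closed box. We may also assume that $F$ extends holomorphically near $U\times\Xi$, where $U$ is a compact convex neighborhood of $\mathcal X$ in $\mathbb C^d$ of the form $\{\operatorname{dist}(z,\mathcal X)\le r\}$. We claim that
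$$
\max_U|F(\cdot,\theta)|\le C\max_{\mathcal X}|F(\cdot,\theta)|\qquad(\theta\in\Xi). \tag{B.3}
$$
Consider
$$Z=\Big\{(\theta,t)\in\Xi\times(0,1]:\ \max_{\mathcal X}|F(\cdot,\theta)|<t\max_U|F(\cdot,\theta)|\Big\}.$$
This set is subanalytic, since it is defined by an analytic inequality with quantifiers over compact sets [18]. If (B.3) fails, the closure of $Z$ contains a point $(\theta_0,0)$.

The curve selection lemma [19] states that each closure point of a subanalytic set is the value at $u=0$ of an analytic arc that lies in the set for small $u>0$. Let $(\theta(u),t(u))$ be such an arc. Expand $F(z,\theta(u))=\sum_lu^lF_l(z)$, uniformly on $U$. Some $F_l$ is nonzero because the arc lies in $Z$. By the identity theorem, the first nonzero $F_l$ does not vanish identically on $\mathcal X$. The ratio of the two maxima thus has a positive limit as $u\downarrow0$. This contradicts $t(u)\to0$ and proves (B.3).

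Now suppose the lemma fails. Then there are multiples $f_\nu$ of members of the family and sets $A_\nu$ with
$$\max_{\mathcal X}|f_\nu|=1,\qquad P_X(A_\nu)\ge\tau,\qquad \sup_{A_\nu}|f_\nu|\to0 .$$
By (B.3) and Montel's theorem, a subsequence converges uniformly on $\mathcal X$ to a nonzero analytic $f$. For each $t>0$ we get $P_X\{|f|\le t\}\ge\tau$. So $f$ vanishes on a set of positive measure, which is impossible. $\square$

The second lemma finds a chain that suits both routers at once.

**Lemma B.2.** Suppose Assumption 2.2 holds and the true router satisfies $\mathrm{Ex}(m,L)$. There are $N$ and $\tau>0$, depending only on $d,\kappa,L$ and the numbers of experts, and pairs $(S_a,T_a)_{a=0}^N$ such that:

(a) $P_X(\mathcal R_{S_a,T_a})\ge\tau$ for every $a$;

(b) $S_0$ contains every shared expert, and each routed expert lies in some but not all $S_a$;

(c) $|S_a\setminus S_{a+1}|\le m$, and also $|T_a\setminus T_{a+1}|\le m$ if the fitted router satisfies $\mathrm{Ex}(m,L)$.

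*Proof.* Draw $X_0,\dots,X_{2k}$ independently from $P_X$. With probability at least $\kappa^{2k}/2$, all shared experts are active at $X_0$ and each routed $j$ is active at $X_{2j-1}$ and idle at $X_{2j}$. Divide each segment $[X_i,X_{i+1}]$ into $N_1$ equal steps, and record the two active sets at each subdivision point.

Let $Y$ be one of these points on $[X_i,X_{i+1}]$, and let $V=X_{i+1}-X_i$. The map $(X_i,X_{i+1})\mapsto(Y,V)$ preserves volume. So $(Y,V)$ has density at most $4^{-d}$ on $\mathcal X\times2\mathcal X$.

For a router satisfying $\mathrm{Ex}(m,L)$, the step from $Y$ to $Y+V/N_1$ therefore replaces more than $m$ experts with probability at most $CL/N_1^2$. Likewise, $Y$ lies in a joint region of probability below $\tau$ with probability at most $C\tau$. Hence (a) or (c) fails with probability at most $CL/N_1+CN_1\tau$. Choose $N_1$ and then $\tau$ to make this smaller than $\kappa^{2k}/2$. $\square$

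*Proof of Theorem 3.3.* In each part, let $\Gamma$ be the separation factor multiplying $\mathsf H$. We may assume $\Gamma\mathsf H\le c\Delta$, since otherwise the claim is trivial. Let $\rho_{S,T}^x$ be the defect formed from the values and weights at $x$. It is defined for every $x$, whether or not $S$ and $T$ are active there.

**Step 1: Continuation of moments.** The Hermite polynomials satisfy $\int\mathrm{He}_l(y)\phi(y-t)\,dy=t^l$. For $x\in\mathcal R_{S,T}$, Cauchy–Schwarz gives
$$
|\rho^x_{S,T}(t^l)|\le Ke^B\Big|\int\mathrm{He}_l\,(p_{G_*}-p_G)\,dy\Big|\le C(l,M,B)\,K\,\mathsf h(x). \tag{B.4}
$$
If $P_X(\mathcal R_{S,T})\ge\tau$, then $\mathsf h\le\sqrt{2/\tau}\,\mathsf H$ on a subset of this region of probability at least $\tau/2$. The function $\rho^x_{S,T}(t^l)$ is jointly analytic in $x$ and the parameters of both models. By Lemma B.1, $(S,T)$ is $C\mathsf H$-accurate to any fixed order *at every $x\in\mathcal X$*.

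**Step 2: A separated set.** Apply Lemma B.1 to $h(x,\eta)-h(x,\eta')$ with $\tau=k^{-2}$. For a small constant $c_1$ and $\gamma=c_1\Delta\le1$, each set $\{|h_j^*-h_l^*|<\gamma\}$ has probability below $k^{-2}$. So the true values are $\gamma$-separated on a set $E$ with $P_X(E)\ge1/2$.

**Step 3: Pointwise recovery.** Fix $x\in E$. We claim that each expert $j$ in question satisfies
$$\min_i|h_i(x)-h_j^*(x)|\le C\Gamma\mathsf H. \tag{B.5}$$

For (i), each $j$ belongs to $S$ for some region $\mathcal R_{S,T}$ of probability at least $\kappa\binom kK^{-2}$. Apply Lemma A.4 to its defect, with $q=K$.

For (ii), apply Proposition A.5 to the chain of Lemma B.2. Under the alternative hypothesis $\mathsf H\le c\Delta^{2K-1}$, we must still check that $|T_a\setminus T_{a+1}|\le m$. Lemma A.4 matches each $T_a$ with $S_a$, with errors below $\gamma/2$. Since the $S_a$ cover $[k]$ and there are $k$ fitted labels, exactly one fitted label $\sigma(j)$ is that close to each $h_j^*(x)$. Thus $T_a=\sigma(S_a)$ for all $a$, as required.

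For (iii), take a step of the chain at which $j$ enters or leaves. Apply Lemma A.2 and Lemma A.3(b, c). Neither uses the number of fitted experts.

**Step 4: One global matching.** For each $j$, one fitted label $\sigma(j)$ achieves (B.5) on a set of probability at least $1/(2k')$, where $k'=k$ in (i) and (ii). Lemma B.1 gives $\|h_{\sigma(j)}-h_j^*\|_\infty\le C\Gamma\mathsf H$. For small $c$ this is below $\Delta/2$, so $\sigma$ is injective. $\square$

## Appendix C. Proofs for Results in Section 4

### C.1 Proofs of Proposition 4.1 and Corollary 4.2

We use the following consequence of robust testing [20]. Given $N$ densities and $n$ observations from a density $p$, one can select one of the $N$ so that, with probability at least $1-1/n$, its squared Hellinger distance to $p$ is at most
$$C\{a+(\log N+\log n)/n\}.$$
Here $a$ is the smallest such distance among the $N$ densities, and $C$ is absolute.

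Let $\epsilon=1/(nk^2d)$. Describe a model by its parameters and by the unit vectors along $\beta_{1i}-\beta_{1j}$, using zero for equal slopes. Partition $\mathcal G$ into classes on which each of these vectors varies by at most $\epsilon$ in $\ell_1$. Pick one model from each class.

By (B.1), two routers in one class disagree with probability at most $k^2\sqrt d\,\epsilon$. Where they agree, the conditional densities differ by at most $C\epsilon$ in $L^1$, since logits and experts are Lipschitz in their parameters. Thus $a\le C/n$ and $\log N\le C\log n$, which proves Proposition 4.1. For linear experts, the same count gives
$$
\mathsf H^2\le C(M,B)\,k^2d\,\log(kd)\,\frac{\log n}{n}. \tag{C.1}
$$

The first part of Corollary 4.2 now follows from Theorem 3.3(i, ii). For maximum likelihood, Theorem 5.5 of [1] gives $\mathsf H^2\le C\log n/n$ with probability at least $1-3/n$. The stated sample size then ensures $\mathsf H\le c\Delta^{2K-1}$, so no condition on the fitted router is needed. $\square$

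### C.2 Proof of Theorem 4.3

**Lemma C.1.** Let $r\mapsto(w_j(r),\theta_j(r))_{j\le k}$ be a smooth path of positive weights and distinct real locations, with $\dot\theta_j(0)\ne0$ for some $j$. Suppose that, for each value $J$ taken by $S$ with positive probability, the measure
$$\mu_{J,r}=\sum_{j\in J}w_j(r)\delta_{\theta_j(r)}\Big/\sum_{j\in J}w_j(r)$$
has constant moments through order $e$. Then $\mathfrak R_n(S,\Delta)\ge c\min\{\Delta,\Delta^{-e}n^{-1/2}\}$, provided $B,C_0$ are large and $\Delta$ is small in terms of the path.

*Proof.* Define $G_r$ by $h_j(x)=\lambda\theta_j(r)x_1$ and $\beta_{0j}=\log w_j(r)$, where $\lambda$ is a large constant multiple of $\Delta$. Take the slopes that define $S$, multiplied by $\zeta>0$. For small $r$ and $\zeta$, these models belong to the class and satisfy $\mathcal E(G_r,G_0)\ge c|r|\Delta$.

As $\zeta\downarrow0$, the router stays equal to $S$. The densities converge in Hellinger distance to
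$$p_r(y\mid x)=\int\phi(y-\lambda x_1\theta)\,d\mu_{S(x),r}(\theta).$$
Subtracting the degree-$e$ Taylor polynomial in $\theta$ from the integrand does not change $\partial_rp_r$. So, when $\lambda\max_j|\theta_j|\le1$,
$$|\partial_rp_r|\le C\Delta^{e+1}\sup_{|u|\le1}|\phi^{(e+1)}(y-u)|,\qquad p_r\ge\inf_{|u|\le1}\phi(y-u).$$
It follows that $\|\partial_r\sqrt{p_r}\|_2\le C\Delta^{e+1}$.

Take $r=c\min\{1,\Delta^{-e-1}n^{-1/2}\}$ and then $\zeta$ small. The $n$-sample laws of $G_r$ and $G_0$ are within $1/2$ in total variation. Le Cam's two-point bound completes the proof. $\square$

We also use the confluent Vandermonde determinant in the following form.

(V) *The map from $q$ distinct locations and $q$ nonzero signed weights to their moments of orders $0,\dots,2q-1$ is a local diffeomorphism.*

**Proof of part (i).** Start from unit weights at the locations $1,\dots,k$. By (V), we can move the $q$ given experts so that their moments of orders $0,\dots,2q-2$ stay constant while the next moment has nonzero derivative. Some location has nonzero velocity: otherwise the first $q$ moments would force all weight velocities to vanish too. Apply Lemma C.1 with $e=2q-2$.

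**Proof of part (ii).** We construct a router and a path with $e=4m-1$. For $s\ge1$, part (i) gives the exponent $2s-2$ for the same router. Identify a signed measure with its vector of moments of orders $0,\dots,4m-1$ in $\mathbb R^{4m}$.

**Step 1: The initial configuration.** Write $K-s=q_1+\dots+q_{4m+1}$ with each $q_b\ge2m+1$. Block $b$ consists of $2q_b$ experts at consecutive integers, with weights $\binom{2q_b-1}{i}$ for $0\le i\le2q_b-1$. Different blocks use disjoint sets of integers.

Call an expert *positive* if $i$ is even and *negative* if $i$ is odd. A finite difference of order $2q_b-1$ annihilates polynomials of degree at most $4m-1$. So the positive and negative experts of each block have the same moment vector.

Cut each block into consecutive *runs*: a first run of $2m$ experts, one or more middle runs of two experts, and a last run of $2m$ experts. Number all runs $a=1,\dots,A$ in order. Let $V_a^+$ and $V_a^-$ be the moment vectors of the positive and negative experts of run $a$. Add $s$ shared experts of unit weight at further integers, with moment vector $V_0$.

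**Step 2: The router.** Let $u_a=(\cos(\pi a/A),\sin(\pi a/A),0,\dots,0)$. Give the positive and negative experts of run $a$ the slopes $u_a$ and $-u_a$. Give the shared experts slope zero.

Almost everywhere, exactly $K$ scores are nonnegative, and these form the active set. Each routed expert has load $1/2$. The active set changes only across the distinct hyperplanes $u_a^\top x=0$, and by at most $m$ experts at each. So $\mathrm{Ex}(m,L)$ holds by Proposition 3.2.

Put $F_a=V_a^--V_a^+$ and
$$
W=V_0+\tfrac12\sum_a(V_a^++V_a^-),\qquad Q_l=\tfrac12\sum_{a\le l}F_a-\tfrac12\sum_{a>l}F_a .
$$
As $x$ turns through half a circle, the runs change sign in the order $1,\dots,A$. Hence the unnormalized mixing measures in the $2A$ sectors have moment vectors
$$
W\pm Q_l,\qquad 0\le l<A. \tag{C.2}
$$
The vectors $Q_0,\dots,Q_{A-1}$ and $F_1,\dots,F_A$ determine each other through $F_a=Q_a-Q_{a-1}$ and $Q_A=-Q_0$.

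Let $l_b$ be the number of runs before block $b$, and mark initial values by a superscript $0$. Step 1 gives $Q^0_{l_b}=0$ for every $b$.

**Step 3: A deformation.** For $(y,W')\in\mathbb R^{4m+1}\times\mathbb R^{4m}$ near $(0,W^0)$, prescribe
$$
Q_{l_b}=y_bW'\quad(1\le b\le4m+1),\qquad Q_l=Q_l^0\quad\text{for the other }l<A .
$$
This changes $F_a$ only for first and last runs. Each such run has $2m$ experts, so by (V) its weights and locations can be chosen smoothly to realize the prescribed $F_a$. All other experts stay fixed.

Let $\Psi(y,W')$ be the resulting value of $W$. Since $\Psi(0,W')=W^0$ for every $W'$, the implicit function theorem gives a smooth solution $W(y)$ of $W=\Psi(y,W)$ near $y=0$.

The map $y\mapsto W(y)$ goes from $\mathbb R^{4m+1}$ to $\mathbb R^{4m}$. In a small neighborhood of $0$, choose a point at which its rank is maximal. By the constant rank theorem, a smooth curve $y(r)$ passes through this point with $\dot y(0)\ne0$ and $W(y(r))$ constant.

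Along this curve, each vector in (C.2) is either constant or equal to $(1\pm y_b(r))W$. The scalar factor disappears on normalization. So in every sector the mixing measure has constant moments through order $4m-1$.

**Step 4: An expert moves.** Choose $b$ with $\dot y_b(0)\ne0$, and let $a=l_b+1$ be the first run of block $b$. Then $\dot F_a=-\dot y_bW$.

Let $g$ be the monic polynomial of degree $2m$ that vanishes at the locations of this run at $r=0$. If all these locations had zero velocity, then $\dot F_a(g)=0$, and so $W(g)=0$. But every other expert lies outside the interval spanned by the run, where $g>0$. Thus $W(g)>0$, a contradiction. Lemma C.1 applies with $e=4m-1$. $\square$

## Appendix D. Proofs for Results in Section 5

### D.1 Proof of Theorem 5.1

Write $\Lambda$ for any quantity bounded by $C(M,B)(kd/\kappa)^{C}$ with an absolute exponent. We may assume $\mathsf H\le\Delta^4/\Lambda$ for a suitable $\Lambda$. The constants in Lemmas A.2 and A.3 do not depend on $k$ or $K$. We avoid Lemma B.1 by continuing moments only a short distance across a boundary.

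**Step 1: Short continuation.** Erdélyi [21, Theorem 2] proved that a real linear combination $g$ of $e^{\lambda_1u},\dots,e^{\lambda_Nu}$, with real $\lambda_i$, satisfies
$$\max_{[0,1]}|g'|\le C\Big(N^2+\sum_i|\lambda_i|\Big)\max_{[0,1]}|g| .$$
By taking limits, this also holds for repeated exponents, that is, with polynomial coefficients.

On a line parallel to a coordinate axis, consider
$$
g=\Big(\sum_{j\in S}w_j^*\Big)\rho^x_{S,T}(t^l)=\sum_{j\in S,\,i\in T}w_j^*w_i\big((h_j^*)^l-h_i^l\big),\qquad l\le4 .
$$
It has at most $K^2$ exponents, each of modulus at most $2B$, with polynomial coefficients of degree at most four. The same is true of all its derivatives. So, with $A=C(B)K^4\ge1$, every interval $I$ of length at most one satisfies
$$\max_I|g^{(p)}|\le(A/|I|)^p\max_I|g|\qquad(p\ge1).$$

Taking $p=1$ shows that $|g|\ge\frac12\max_I|g|$ on a subinterval of length $|I|/(2A)$. Together with Taylor expansion, this gives
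$$
|g(u)|\le 3\sqrt{8A/|I|}\,\|g\|_{L^2(I)}\qquad\text{if }\operatorname{dist}(u,I)\le|I|/A. \tag{D.1}
$$

**Step 2: Lines with an isolated exchange.** Fix a true expert $j$, and let $f$ be the indicator that it is active. Then $\operatorname{Var}f\ge\kappa/2$. By the Efron–Stein inequality, there is a coordinate direction in which the mean conditional variance of $f$ is at least $\kappa/(2d)$. Consider the random line through $X$ in this direction, parametrized by $u\in[-1,1]$.

If $f$ has no jump in $|u|\le1-\kappa/(4d)$, its conditional variance is at most $\kappa/(4d)$. The conditional variance never exceeds $1/4$. So such a jump exists with probability at least $\kappa/d$. Let $u_0$ be the first one, and put $r=\kappa^2/(4k^4d^2)$.

Discard the line if the segment $[u_0-r,u_0+r]$ meets two tie hyperplanes of the same router. In that case a fraction $r$ of the line lies within $2r$ of both hyperplanes. By (B.2), the set of all such points has probability at most $k^4dr^2/\kappa$. The discarded lines thus have probability at most $k^4dr/\kappa=\kappa/(4d)$.

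Also discard lines on which the mean of $\mathsf h^2$ exceeds $(4d/\kappa)\mathsf H^2$. By Markov's inequality, the lines that remain have probability at least $\kappa/(2d)$.

**Step 3: Four moments on each side.** On a remaining segment, the true router makes one exchange, at $u_0$, and it involves $j$. The fitted router makes at most one exchange. Choose intervals $I,I'$ as follows.

- If the fitted exchange occurs at $u_1$ with $|u_1-u_0|\le r/(4A)$, take $I=(u_0-r,\min\{u_0,u_1\})$ and $I'=(\max\{u_0,u_1\},u_0+r)$.
- Otherwise, take $I=(u_0-r/(4A),u_0)$ and $I'=(u_0,u_0+r/(4A))$.

The active pairs $(S,T)$ on $I$ and $(S',T')$ on $I'$ are constant. Every $u$ with $|u-u_0|\le r/(4A^2)$ meets the distance condition in (D.1) for both intervals. By (B.4) and (D.1), both pairs are $\Lambda\mathsf H$-accurate to order four at every such point. Over all remaining lines, these points form a set $E_j$ with
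$$P_X(E_j)\ge\tau:=\kappa r/(8dA^2)\ge1/\Lambda .$$

**Step 4: Recovery.** Put $\gamma=\min\{1,\tau\Delta/(k^2d)\}$. Since $\|\eta_i^*-\eta_l^*\|_\infty\ge\Delta/d$ for $i\ne l$, (B.1) shows that the true values are $\gamma$-separated outside a set of probability $\tau/2$. At the other points of $E_j$, Lemmas A.2 and A.3 with $m=1$ give
$$\min_i|h_i(x)-h_j^*(x)|\le\Lambda\Delta^{-3}\mathsf H .$$
One label $i$ achieves this on a set of probability at least $\tau/(2k)$. By (B.1) again,
$$\|h_i-h_j^*\|_\infty=\|\eta_i-\eta_j^*\|_1\le(2kd/\tau)\,\Lambda\Delta^{-3}\mathsf H .$$
This is below $\Delta/2$, so distinct true experts receive distinct labels. The inverse bound follows, and (C.1) gives the sample bound. $\square$

### D.2 Proof of Proposition 5.2

For $\omega\in\{0,1\}^k$, take $h_j(x)=\theta_jx_1$ with $\theta_j=(2j-\omega_j)/(2k)$. Each of these models has $\Delta\ge1/(4k)$, and distinct ones are at $\mathcal E$-distance at least $1/(2k)$.

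For a multi-index $\alpha$ and an integer $l\ge0$, put
$$a_\omega(\alpha,l)=\frac1k\sum_je^{\beta_{0j}}(\beta_{1j}/B)^\alpha\,\theta_j^l\in[-e^B,e^B].$$
Let $N=\lfloor ck^{1/(d+2)}\rfloor$, with $c$ so small that $(3e^{B+N})^{(N+1)^{d+1}}<2^k$. By pigeonhole, some $\omega\ne\omega'$ satisfy $|a_\omega-a_{\omega'}|\le e^{-N}$ whenever $|\alpha|+l\le N$. Then $|a_\omega-a_{\omega'}|\le2e^{B+|\alpha|+l-N}$ for all indices.

Taylor expansion gives
$$
\Big(\frac1k\sum_jw_j(x)\Big)p_\omega(y\mid x)=\sum_{\alpha,l}\frac{(Bx)^\alpha}{\alpha!}\,\frac{(-x_1)^l\phi^{(l)}(y)}{l!}\,a_\omega(\alpha,l).
$$
The prefactor on the left is at least $e^{-B}$, and $\|\phi^{(l)}\|_1\le\sqrt{l!}$. So $p_\omega$ and $p_{\omega'}$ are within $C(d,B)e^{-N}$ in total variation. For $n\le ce^{N}$, their $n$-sample laws are within $1/3$. No estimate is within less than $1/(4k)$ of both models, which proves the claim. $\square$

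## References

[1] H. Nguyen, D. Le, A. Rinaldo and N. Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602, 2026.

[2] R. A. Jacobs, M. I. Jordan, S. J. Nowlan and G. E. Hinton. Adaptive mixtures of local experts. *Neural Computation* 3, 1991.

[3] N. Shazeer et al. Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. *ICLR*, 2017.

[4] H. Nguyen, P. Akbarian, F. Yan and N. Ho. Statistical perspective of top-K sparse softmax gating mixture of experts. *ICLR*, 2024.

[5] S. Ghosh, H. Nguyen and A. Rinaldo. Sparsity saves compute, not samples: oracle inequalities for dense and sparse mixture of experts. arXiv:2610.15039, 2026.

[6] T. Tran Huu et al. Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts. arXiv:2606.19036, 2026.

[7] P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics* 46, 2018.

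[8] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 2020.

[9] H. Nguyen, D. Le, A. Rinaldo and N. Ho. On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179, 2026.

[10] H. Nguyen, D. Le, A. Rinaldo and N. Ho. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. arXiv:2612.46005, 2026.

[11] M. Henry, Y. Kitamura and B. Salanié. Partial identification of finite mixtures in econometric models. *Quantitative Economics* 5, 2014.

[12] S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

[13] C. Fefferman and R. Narasimhan. Bernstein's inequality and the resolution of spaces of analytic functions. *Duke Mathematical Journal* 81, 1995.

[14] J.-P. Françoise and Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *Journal of Functional Analysis* 146, 1997.

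[15] D. Dai et al. DeepSeekMoE: towards ultimate expert specialization in mixture-of-experts language models. *ACL*, 2024.

[16] J. Anderson, M. Belkin, N. Goyal, L. Rademacher and J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. *COLT*, 2014.

[17] O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *FOCS*, 2017.

[18] E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67, 1988.

[19] H. Hironaka. Subanalytic sets. In *Number Theory, Algebraic Geometry and Commutative Algebra*. Kinokuniya, 1973.

[20] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 42, 2006.

[21] T. Erdélyi. Markov–Nikolskii type inequalities for exponential sums on finite intervals. *Advances in Mathematics* 208, 2007.
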